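\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\So}{\mathsf{S}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\sol}{\mathrm{sol}}

\begin{document}
\title{Brittleness, Revisited: The Cost of Precise Monotone Black-Box Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Brittleness, Revisited}
\institute{}
\maketitle

\begin{abstract}
A static analyzer is \emph{brittle} if stronger assumptions may lead to weaker invariants.
We determine the cost of avoiding this defect for deterministic solvers which, like value
iteration, access monotonic right-hand sides only by evaluating them.
For $d$ unknowns over $\{0,\ldots,N\}$, nested bisection returns a solution that is
monotone in the system, using at most $(\log N+2)^d$ evaluations.
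We prove that the exponent $d$ is optimal: for fixed $d\geq2$, every monotone solver that is
correct on uniquely solvable systems needs $(\log N)^{d-o(1)}$ evaluations.
Without monotonicity, the exponent $\lceil\log d\rceil$ is known to suffice for $d\geq 3$.

We also consider solvers that only have to be monotone in the \emph{precondition},
and that may miss a unique solution by $N/3$.
Even these need $2^{\Omega(d)}$ evaluations, once $\log N$ exceeds a constant multiple of $d^4$.
Neither bound relies on complexity-theoretic assumptions.

\keywords{fixpoint solvers \and monotonicity \and lower bounds}
\end{abstract}

\section{Introduction}\label{sec:intro}

Numerical invariants of programs are commonly obtained by solving systems of equations with
monotonic right-hand sides \cite{CC77}. The user of an analyzer may reasonably expect three
things from the solver:
\begin{itemize}
\item it should be \emph{fast}, even if the range of values is huge;
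\item it should be \emph{precise}, at least when the system has just one solution;
\item it should be \emph{monotone}: a stronger precondition or a sharper transfer function should
      never weaken the result.
\end{itemize}
Ascending value iteration has the last two properties, but may visit every value in the range.
Widening is fast, but guarantees neither of the other two.

Monniaux and Seidl \cite{MS26} regard the failure of monotonicity as \emph{brittleness}, and
take it as one of the reasons for replacing widening with \emph{max}-policy iteration.
For suitable operators, that iteration returns least solutions \cite{GS07,GS11} and is therefore
monotone. Their algorithm \textbf{Max+Val} extends it to arbitrary monotonic operators on integers
and floating-point numbers, which it merely needs to evaluate.
In this generality it guarantees only \emph{some} solution, and brittleness comes back
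(Section~\ref{sec:systems}).

Is there a better solver of the same generality? Computing least solutions is too expensive
\cite{EPRY20}, but a monotone solver need not return these. Finding some solution, on the other hand,
has recently become much cheaper. For $d\geq 3$ unknowns over $\{0,\ldots,N\}$, it takes
$O(5^d(\log N)^{\lceil\log d\rceil})$ evaluations \cite{CGLRY26}, and a quasipolynomial
algorithm has been announced \cite{QP26}. One might hope to make these algorithms monotone by
breaking ties consistently. We show that this is impossible.

\paragraph{Contributions.}
We study deterministic solvers that learn about a system only by evaluating its right-hand sides,
each of which may depend on all unknowns.
Nested bisection \cite{DQY11} can be arranged to be monotone, at a cost of at most $(\log N+2)^d$
evaluations (Section~\ref{sec:bisect}). Our main results are two lower bounds.
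\begin{itemize}
\item Assume that a solver is monotone in the system and correct on uniquely solvable systems.
      Then for fixed $d\geq 2$, it needs $\Omega((\log N)^d/(\log\log N)^{3d})$ evaluations
      (Section~\ref{sec:lower}). Among these solvers, nested bisection is thus optimal up to
      a power of $\log\log N$.
\item Assume only that a solver is monotone in the precondition, and that it finds unique solutions
      up to an error of $N/3$. Then it still needs $2^{\Omega(d)}$ evaluations, provided that
      $\log N$ exceeds a constant multiple of $d^4$ (Section~\ref{sec:pre}).
\end{itemize}
To our knowledge, the best lower bound previously applicable to monotone solvers was the
quasipolynomial one for arbitrary solvers \cite{CGLRY26}.

The proofs do not hide the solution. In each of our basic hard systems, a single evaluation reveals it.
Instead, monotonicity forces two separate runs of the solver to evaluate at matching places
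(Section~\ref{sec:conflicts}). Using a combinatorial lemma (Section~\ref{sec:torus}), we deform one
system into another so that the two runs fail to do so (Section~\ref{sec:avoid}).

\section{Systems of equations and their solvers}\label{sec:systems}

As an example, consider the following program, where $c\in\{0,1\}$:
{\small\begin{verbatim}
          assume(0 <= i && i <= c);
          while (*) {
             i = 2*(i/2)+1;
             assume(i <= 99);
          }
\end{verbatim}}
\noindent
The upper bound $x$ for \texttt{i} at the loop head is described by
\begin{equation}\label{eq:example}
x = c\vee\bigl((2\lfloor x/2\rfloor+1)\wedge 99\bigr)
\end{equation}
where $\vee$ and $\wedge$ denote maximum and minimum.
\textbf{Max+Val} first selects the argument $c$ of the maximum.
For $c=1$, this yields a solution, and the result is $1$.
For $c=0$, the policy is improved to the second argument. The greatest solution of the
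simplified equation is $99$, which is then returned. Both results are solutions, as promised in
\cite{MS26}. The stronger precondition, though, has produced the weaker invariant.

In general, let $\D=\{0,\ldots,N\}$. This set stands for any finite linear order, such as a range
of integers or of floating-point numbers. A \emph{system} with $d$ unknowns is a monotonic mapping
$F:\D^d\to\D^d$, and a \emph{solution} is a valuation $x$ with $x=F(x)$.
Valuations are ordered componentwise, and systems pointwise.
Every system has a solution. If there is just one, we denote it by $\sol(F)$.
Note that every system occurs in bounds analysis, namely, as the best transformer of upper bounds for
the assignment $x:=F(x)$.

A \emph{solver} $\So$ is a deterministic algorithm which knows $d$ and $N$, adaptively asks for
values $F(x)$, and returns a valuation $\So(F)$. Each such request is one \emph{evaluation}.
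All other computation is free. We call $\So$
\begin{itemize}
\item \emph{monotone} if $F\leq G$ implies $\So(F)\leq\So(G)$;
\item \emph{exact} if $\So(F)=\sol(F)$ for every uniquely solvable $F$;
\item \emph{accurate} if for every uniquely solvable $F$, the valuations $\So(F)$ and $\sol(F)$
      differ by at most $N/3$ in each component.
\end{itemize}
A solver that always returns some solution is exact, and an exact solver is accurate.
Some requirement of this kind is necessary for a lower bound, since always returning
$(N,\ldots,N)$ is both sound and monotone.
We write $\one$ for $(1,\ldots,1)$, and $\log$ for the binary logarithm.

\section{Monotone solving by bisection}\label{sec:bisect}

Fig.~\ref{fig:bisect} shows a version of the algorithm of Dang, Qi and Ye \cite{DQY11}.
There, $F_{<d}$ consists of the first $d-1$ components of $F$.
The current bounds $l$ and $u$ are passed to the recursive call by clipping the system, and not by
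shrinking its domain. In this way, the midpoints depend on nothing but the outcomes of earlier tests.

\begin{figure}[t]
\[
\begin{array}{l}
\textsf{bisect}_d\,(F)\;\{\\
\qquad\textbf{if}\;(d=0)\;\textbf{return}\;();\\
\qquad l:=\textsf{bisect}_{d-1}\,(y\mapsto F_{<d}(y,0));\quad a:=0;\\
\qquad u:=(N,\ldots,N);\quad a':=N+1;\\
\qquad\textbf{while}\;(a'>a+1)\;\{\\
\qquad\qquad m:=\lfloor(a+a')/2\rfloor;\\
\qquad\qquad v:=\textsf{bisect}_{d-1}\,(y\mapsto (F_{<d}(y,m)\vee l)\wedge u);\\
\qquad\qquad\textbf{if}\;(F_d(v,m)\geq m)\;(l,a):=(v,m);\;\textbf{else}\;(u,a'):=(v,m);\\
\qquad\}\\
\qquad\textbf{return}\;(l,a);\\
\}
\end{array}
\]
\caption{\label{fig:bisect}Nested bisection.}
\end{figure}

\begin{theorem}\label{t:upper}
The solver $\textsf{bisect}_d$ is monotone, always returns a solution, and uses at most
$(\log N+2)^d$ evaluations.
\end{theorem}

\begin{proof}
We use induction on $d$. The loop maintains $l\leq u$, $F_{<d}(l,a)=l$ and $F_d(l,a)\geq a$.
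It also maintains that either $a'=N+1$ and $u=(N,\ldots,N)$, or $F_{<d}(u,a')=u$ and $F_d(u,a')<a'$.
Indeed, $v$ solves the clipped system, so that $l\leq v\leq u$. Then $l\leq F_{<d}(v,m)\leq u$ by
monotonicity, and hence $F_{<d}(v,m)=v$.
At termination, either $a=N$ or $F_d(l,a)\leq F_d(u,a+1)\leq a$. Therefore, $(l,a)$ is a solution.

Now let $F\leq G$. As long as the tests of the two runs agree, both use the same $m$, and the
values of $l,u,v$ for $F$ are below those for $G$. If the tests always agree, we are done.
At the first disagreement, the test must fail for $F$ and succeed for $G$. With $v_F,v_G$ the
values of $v$ at that moment,
\[
\textsf{bisect}_d(F)\leq(v_F,m)\leq(v_G,m)\leq\textsf{bisect}_d(G).
\]
Finally, the loop is executed at most $B=\lfloor\log N\rfloor+1$ times. The number $q_d$ of evaluations
thus satisfies $q_0=0$ and $q_d+1\leq(B+1)(q_{d-1}+1)$.
\qed
\end{proof}

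\section{Conflicts}\label{sec:conflicts}

Consider a run on a system $F$ which evaluates at the points of a set $Q$, and a run on a system $G$
which evaluates at the points of $Q'$. The two runs \emph{conflict} if
\[
x\leq y\quad\text{and}\quad F(x)\not\leq G(y)\qquad\text{for some }x\in Q,\ y\in Q'.
\]
We define two further systems by
\[
\underline F(z)=\bigvee\{F(x)\mid x\in Q,\ x\leq z\},\qquad
\overline G(z)=\bigwedge\{G(y)\mid y\in Q',\ z\leq y\}.
\]

\begin{lemma}\label{l:conflict}
The systems $\underline F$ and $\overline G$ agree with $F$ on $Q$ and with $G$ on $Q'$,
respectively. If the runs do not conflict, then $\underline F\leq\overline G$.
If, in addition, they are runs of a monotone solver $\So$, then $\So(F)\leq\So(G)$.
\end{lemma}

\begin{proof}
The first claim holds as $F$ and $G$ are monotonic, and the second by the definition of a
conflict. By the first claim, $\So(F)=\So(\underline F)$ and $\So(G)=\So(\overline G)$, which gives
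the third.
\qed
\end{proof}

\noindent
We are therefore looking for systems $F$ with a large and $G$ with a small unique solution, on which
the runs do not conflict. Both are built from schedules.

A \emph{step} of the unknown $j$ is a pair $(j,n)$ with $1\leq n\leq N$. It stands for changing
$x_j$ between $n-1$ and $n$. A \emph{schedule} $t$ assigns to each step a real \emph{time}, where
\begin{equation}\label{eq:schedule}
\tfrac12\leq t(j,n+1)-t(j,n)\leq\tfrac32 .
\end{equation}
Let $\pos_t(h)$ be the valuation whose $j$th component counts the steps of $j$ with time at most
$h$. Likewise, $\pos^<_t(h)$ counts the steps with time less than $h$. For an \emph{endpoint} $h$, let
\begin{align*}
\mathsf{Up}_{t,h}(x)&=\pos_t\bigl(h\wedge\min\{t(j,x_j+1)\mid x_j<N\}\bigr),\\
\mathsf{Down}_{t,h}(x)&=\pos_t(h)\vee\pos^<_t\bigl(\max\{t(j,x_j)\mid x_j>0\}\bigr),
\end{align*}
where $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. Both mappings are monotonic, and
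\begin{equation}\label{eq:slow}
\mathsf{Up}_{t,h}(x)\leq x+\one,\qquad \mathsf{Down}_{t,h}(x)\geq x-\one .
\end{equation}
Both have the unique solution $\pos_t(h)$. For if the inner minimum in $\mathsf{Up}_{t,h}(x)$
is at most $h$, then an unknown attaining it is incremented, and otherwise the value is $\pos_t(h)$.
Dually, if the maximum in $\mathsf{Down}_{t,h}(x)$ exceeds $h$, then an unknown attaining it is
decremented, and otherwise the value is $\pos_t(h)$.
In particular, the solution is obtained by one evaluation at $(N,\ldots,N)$ or at $(0,\ldots,0)$,
respectively.

Now consider a run on $F=\mathsf{Up}_{t,h}$ and a run on $G=\mathsf{Down}_{t',h'}$.
The \emph{tokens} are the steps of the form $(j,F_j(x))$ with $x\in Q$.
The \emph{targets} are the steps of the form $(j,G_j(y)+1)$ or $(j,G_j(y)+2)$ with $y\in Q'$.
Every token $g$ satisfies $t(g)\leq h$. It is \emph{harmless} if $t'(g)\leq h'$, or if it
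overtakes some step $g^*$ in the sense that
\begin{equation}\label{eq:overtake}
t(g^*)\leq t(g)\qquad\text{and}\qquad t'(g^*)\geq t'(g)+3 .
\end{equation}

\begin{lemma}\label{l:token}
Assume that $\pos_{t'}(h')\geq\one$. If the runs conflict, then some token is a target and
is not harmless.
\end{lemma}

\begin{proof}
Let $x\leq y$ be the conflicting points, $v=F(x)$, $w=G(y)$, and $v_j>w_j$.
By \eqref{eq:slow}, $v\leq w+2\cdot\one$. The token $g=(j,v_j)$ is thus a target.
The steps counted by $w$ include those with $t'$-time at most $h'$, and under $t'$ they strictly
precede all other steps. Since $g$ is not among them, $t'(g)>h'$ and $t'(g)>t'(i,w_i)$ for all $i$.
If $g^*=(i,n)$ satisfies $t(g^*)\leq t(g)$, then it is counted by $v$, so that $n\leq w_i+2$.
By \eqref{eq:schedule}, $t'(g^*)\leq t'(i,w_i)+3<t'(g)+3$.
\qed
\end{proof}

\section{Rearranging delays}\label{sec:torus}

We will obtain $t'$ from $t$ by letting one unknown run ahead of the others in a window of time.
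Its tokens in the window then overtake steps of other unknowns.
The remaining tokens should become unpredictable to the second run.
Which unknown is suitable depends on the solver. The following lemma makes this choice.
In its application, $p_j$ is the delay of the unknown $j$ in the window, and $\tau(p)$ is the moment
at which the tokens are concentrated.

Let $d\geq 2$ and $r\geq 4$ be integers, and put
\begin{equation}\label{eq:RMK}
R=r^6,\qquad M=r^{31d},\qquad K=M/r .
\end{equation}
The \emph{directions} in $\Z_M^d$ are the unit vectors $e_1,\ldots,e_d$ together with $\one$.
A \emph{line} of direction $e$ is a set $\{p+ke\mid k\in\Z_M\}$ with its cyclic order.
Given $Y\subseteq\Z_M^d$ and $\tau:Y\to\Z_M$, the \emph{$e$-color} of $p\in Y$ is $\tau(p)$
if $e$ is a unit vector, and $\tau(p)-p_1$ if $e=\one$.

We use the inequality of Loomis and Whitney \cite{LW49}: a finite set $V$ of $(d+1)$-tuples satisfies
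$|V|^d\leq\prod_{j=1}^{d+1}|V_j|$, where $V_j$ is the projection of $V$ that omits the $j$th component.

\begin{lemma}\label{l:torus}
For all $Y$ and $\tau$, there are permutations $\pi_1,\ldots,\pi_r$ of $\Z_M^d$, a set
$E\subseteq Y$ with $|E|\leq|Y|/r^3$, and a direction $e(p)$ for each $p\in Y\setminus E$, such that
for all $p,p'\in Y\setminus E$:
\begin{enumerate}
\item each $\pi_k(p)$ has the form $p-\delta\, e(p)$ with $1\leq\delta\leq K$;
\item if $\pi_k(p)=\pi_{k'}(p')$ with $k\neq k'$, then $e(p)=e(p')$, and $p$ and $p'$ have
      different $e(p)$-colors.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a set $Z$ of $R$ points on a line of direction $e$. A point $p\in Z$ is \emph{exposed} if
fewer than $r$ of the points $p-e,\ldots,p-Ke$ lie in $Z$. When the line is cut into $r$ arcs of $K$
points, only the first $r$ points of $Z$ in each arc can be exposed. Hence at most $r^2$ points are exposed.

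Call $Z$ a \emph{class} if $Z\cap Y$ is non-empty, its points have distinct $e$-colors, and
at most a fraction $1/(2r^3)$ of them are exposed. In particular, the following are classes:
\begin{enumerate}
\item[(a)] $R$ points of $Y$ on a line of direction $e$, with distinct $e$-colors;
\item[(b)] a point $p\in Y$ together with $R-1$ points of $\{p-e,\ldots,p-Ke\}\setminus Y$.
\end{enumerate}
Choose a maximal family of disjoint classes. Let $U$ be the set of points of $Y$ that it does not cover,
and $W$ the union of $Y$ with all chosen classes. As each class meets $Y$, we have $|W|\leq R|Y|$.

Fix a direction $e$. By (b) and maximality, a line of direction $e$ that meets $U$ contains at least
$K-R\geq K/2$ points of $W$. There are thus at most $2R|Y|/K$ such lines. By (a), the points of $U$
on one line have fewer than $R$ colors. Accordingly, the number of pairs of a line and a
color that occur in $U$ is at most $2R^2|Y|/K=2r^{13}|Y|/M$.

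Now consider the set
\[
V=\{(p_1-\tau(p),\ldots,p_d-\tau(p),\tau(p))\mid p\in U\}
\]
which has $|U|$ elements. The projection omitting component $j\leq d$ is determined by the line of
direction $e_j$ through $p$ and the $e_j$-color of $p$. The projection omitting the last component is
determined by the line of direction $\one$ and the $\one$-color. Since $|Y|\leq M^d$, we obtain
\[
|U|^d\leq\bigl(2r^{13}|Y|/M\bigr)^{d+1}\leq(2r^{13})^{2d}\,|Y|^d/M .
\]
Therefore, $|U|\leq 4|Y|/r^5\leq|Y|/(2r^3)$.

Let $E$ consist of $U$ and of the exposed points of $Y$ in the chosen classes. Let $e(p)$ be the
direction of the class of $p$. The permutation $\pi_k$ sends each point of a chosen class to
its $k$th cyclic predecessor in that class, and fixes all other points.
Then (1) holds as $p$ is not exposed. In (2), $p$ and $p'$ are distinct points of one class.
\qed
\end{proof}

\section{Avoiding conflicts}\label{sec:avoid}

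Both lower bounds are derived from the following proposition. It has two settings, which differ
in how far apart the two solutions are.

\begin{proposition}\label{p:main}
There is a constant $C$ with the following property. Let $d,b\geq 2$ be integers and
$\log N\geq C\,d^4\,b\log^3b$. Let
\[
(q,\varepsilon)=(b^d,\,0)\quad\text{(near setting)}\qquad\text{or}\qquad
(q,\varepsilon)=\Bigl(\frac{b^{d-1}}{16d},\,\frac{2N}3\Bigr)\quad\text{(far setting)}.
\]
Then there are distributions $\mu$ and $\nu$ on uniquely solvable systems with $d$ unknowns, such
that the following holds for any two solvers making at most $q$ evaluations each.
There is a joint distribution of $F\sim\mu$ and $G\sim\nu$ for which, with probability greater than $1/2$,
\begin{itemize}
\item $\sol(F)_1>\sol(G)_1+\varepsilon$, and
\item the run of the first solver on $F$ and the run of the second on $G$ do not conflict.
\end{itemize}
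\end{proposition}

\noindent
The proof occupies the rest of this section. We draw a random schedule $t$ and turn it into $t'$,
proceeding through a tree of windows from long to short ones. If the tokens in a window are
concentrated in one subwindow, Lemma~\ref{l:torus} disposes of most of them, and a potential drops by
the factor $b$. This may spoil one unknown, so that we can afford it $d-1$ times along a branch.
If the tokens are not concentrated, the potential drops a little without any intervention.
In the near setting, one more factor $b$ is gained from the endpoints.

\subsection{Random schedules}

\paragraph{Parameters.}
There are at most $dq$ tokens and at most $2dq$ targets. Both numbers are bounded by $s=2db^d$.
For an integer constant $c_0\geq4$, let
\[
\Lambda=c_0\,d\,\lceil\log b\rceil,\qquad r=2^\Lambda,\qquad \Delta=b\Lambda^2,\qquad
\beta=1+1/\Lambda,
\]
and let $R,M,K$ be as in \eqref{eq:RMK}. For the \emph{depths} $u=\Delta,\ldots,1$, define lengths by
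\[
L_{\Delta+1}=16,\qquad \ell_u=MR\,L_{u+1},\qquad L_u=R\,\ell_u .
\]
Then $\log L_1=O(db\Lambda^3)$. We can therefore fix $c_0$, and afterwards $C$, independently of
$d$ and $b$ so that
\begin{equation}\label{eq:large}
r\geq100\,d\,s\,\Delta\log L_1\qquad\text{and}\qquad N\geq(R^{\Delta+1}+1)\,L_1 .
\end{equation}

\paragraph{Tables.}
For each unknown $j$ and each depth $u\leq\Delta$, we place a \emph{knot} at every multiple of
$\ell_u$ between $0$ and $\lceil N/L_1\rceil L_1$. A \emph{table} assigns to every knot a value in
$\Z_M$, represented in $\{0,\ldots,M-1\}$. Let $\lambda_{j,u}$ be the linear interpolation of the values
at the knots of $j$ of depth $u$. The knots \emph{adjacent} to a step $(j,n)$ are the one or two
knots of each depth that determine $\lambda_{j,u}(n)$. For $1\leq u\leq\Delta+1$, let
\[
t_u(j,n)=n+\sum_{v<u}L_{v+1}\,\lambda_{j,v}(n).
\]
The summand of depth $v$ lies in $[0,L_v/R^2)$, and its slopes are at most $1/R$ in absolute value.
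As $\Delta\leq R/2$, all slopes of $t_u(j,\cdot)$ lie between $1/2$ and $3/2$.
In particular, $t_{\Delta+1}$ is a schedule, the \emph{schedule of the table}. Moreover,
\begin{equation}\label{eq:tail}
0\leq t_{\Delta+1}(g)-t_u(g)<2L_u/R^2 .
\end{equation}

Let $\mu$ and $\nu$ be the distributions of $\mathsf{Up}_{t,h}$ and $\mathsf{Down}_{t',h'}$, where $t$
and $t'$ are schedules of uniformly random tables. In the far setting, $h=N-L_1$ and $h'=2L_1$.
In the near setting, $h=aL_1$ and $h'=a'L_1$, where each of $a$ and $a'$ is uniform in
$\{1,\ldots,R^{\Delta+1}\}$ and independent of the respective table.

\paragraph{Cells.}
Given an offset $o\in[0,L_1)$, the \emph{cell} of depth $u\leq\Delta+1$ with \emph{index} $k$ is the
interval $[o+kL_u,\,o+(k+1)L_u)$. Its \emph{children} are the cells of depth $u+1$ contained in it.
For a given table, a step $g$ \emph{belongs} to the cell of depth $u$ that contains $t_u(g)$.
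Likewise, a knot of $j$ of depth $u$ at position $n$ belongs to the cell of depth $u$ that contains
$t_u(j,n)$. Both notions depend only on the values of knots of depth less than $u$.
Only finitely many cells ever receive steps or knots, and we disregard all others.

\paragraph{Good starts.}
Draw $F=\mathsf{Up}_{t,h}$ from $\mu$, and run the first solver. This fixes the tokens once and
for all. For a token $g$ with $t(g)\geq L_1$ and an unknown $i$, the \emph{companion} $g_i$ is the last
step of $i$ with $t(g_i)\leq t(g)$. It exists, and $t(g)\leq N-L_1$ implies
$t(g)-t(g_i)<3/2$. The token is its own companion for its own unknown.
The start is \emph{good} if, in the initial table,
\begin{enumerate}
\item[(G1)] for every such $g$ and all $u\leq\Delta$, the value $t_u(g)$ has distance greater than
            $3\ell_u$ from the ends of its cell of depth $u$;
\item[(G2)] all knots adjacent to companions have values at least $K$;
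\item[(G3)] in the near setting, $a>R^\Delta$.
\end{enumerate}
For a uniformly random offset, (G1) fails with probability at most $6s\Delta/R$. We fix an offset
for which this bound holds.

For (G2), we simulate the run while reading the table on demand. By \eqref{eq:tail}, a component of
$\pos_t$ is found by binary search in a range of length $L_1$. One evaluation of $F$, including the
companions of its tokens, thus requires the times of at most $4d^2\log L_1$ steps. Each time depends on
at most $2\Delta$ knots. By \eqref{eq:large}, at most $r/25$ knots are read altogether.
Each newly read value is uniform, and is below $K$ with probability $1/r$. Hence (G2) fails with
probability at most $1/25$.

Finally, (G3) fails with probability $1/R$. The start is therefore good with probability at least $9/10$.

\subsection{Deforming the schedule}

A \emph{state} is a table, together with an endpoint in the near setting. The initial state is uniformly
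distributed. We change it by a sequence of \emph{moves}. A move draws one permutation of the set of states
from a fixed list, uniformly and independently of the past, and applies it.
The state thus remains uniform. The final state provides $t'$ and $h'$, and hence a system $G\sim\nu$.

We repeatedly use the following \emph{averaging principle}. Let $X\geq0$ be a random variable that is
determined before a move with permutations $\pi_1,\ldots,\pi_n$. Then
\begin{equation}\label{eq:avg}
\E[X\mid\text{new state}=\omega]=\frac1n\sum_{k=1}^n\E[X\mid\text{old state}=\pi_k^{-1}(\omega)].
\end{equation}
Consequently, the move increases neither the maximum of the conditional expectation of $X$ given the
state, nor, by convexity, its $\beta$th moment.

After a bad start, all tokens are ignored. After a good start, they are all \emph{live}.
A live token may later be \emph{cleared}, \emph{scattered} or \emph{lost}, and then keeps that status.
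Cleared tokens will be harmless, scattered tokens will rarely be targets, and lost tokens will be rare.

\paragraph{The endpoint.}
In the far setting, we clear the tokens with $t(g)<L_1$. Whatever the final table is, they satisfy
$t'(g)<2L_1=h'$. At most $dq$ tokens remain live.

In the near setting, let $(h-t(g))/L_1$ be the \emph{distance} of the token $g$. Fix
$k\in\{1,\ldots,\Delta\}$ such that the expected number of tokens with distance in $[R^{k-1},R^k)$
is at most $dq/\Delta=db^{d-1}/\Lambda^2$. Our first move subtracts from $a$, modulo $R^{\Delta+1}$,
a uniformly random element of $\{1,\ldots,R^k-1\}$. The result is $a'$.
\begin{itemize}
\item Tokens with distance at least $R^k$ are cleared. Whatever the final table is, they satisfy
      $t'(g)<t(g)+L_1\leq h'$ by (G3).
\item Tokens with distance less than $R^{k-1}$ are scattered. Given the new state, a fixed step
      has such a distance for at most $R^{k-1}$ of the $R^k-1$ equally likely values of $a$.
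      It is thus scattered with conditional probability at most $2/r$.
\item The other tokens remain live. By (G3), they satisfy $t(g)\geq L_1$.
\end{itemize}
In both settings, all live tokens now have companions, and
\begin{equation}\label{eq:initial}
\E[\text{number of live tokens}]\leq b^{d-1}/16 .
\end{equation}

\paragraph{The knots.}
For $u=1,\ldots,\Delta$, we visit the cells of depth $u$ one after the other.
At any moment, let $m_z(\omega)$ be the expected number of live tokens that belong to the cell $z$,
given that the current state is $\omega$. The \emph{heavy child} of $z$ in the state $\omega$ is the first
child $z'$ maximizing $m_{z'}(\omega)$. For this child, let $m_z^-(\omega)=m_z(\omega)-m_{z'}(\omega)$.
When $z$ is visited, it makes a move if and only if
\begin{equation}\label{eq:rule}
\text{at most $d-2$ of its ancestors have made a move, and}\quad
\E[(m_z^-)^\beta]\leq\tfrac1b\,\E[m_z^\beta].
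\end{equation}
This decision depends on the distribution of the process so far, and not on its outcome.
The same holds for the permutations which we define next.

The group $\Z_M^d$ acts on states: a vector $p$ adds $p_j$ to all knots of $j$ of depth $u$ that
belong to $z$. On an orbit where $m_z$ vanishes, all $r$ permutations of the move are the identity.
On any other orbit, the action is free by Lemma~\ref{l:geometry}\,(1) below, which is proven
along with the construction. We identify such an orbit with $\Z_M^d$, and put
\[
Y=\{p\mid m_z(p)\geq1/r\},\qquad \tau(p)=\text{the index of the heavy child, modulo }M.
\]
On this orbit, the move uses the permutations from Lemma~\ref{l:torus}.
If the old state is $p$, the live tokens belonging to $z$ are treated as follows.
\begin{itemize}
\item If $p\notin Y$, they are scattered.
\item If $p\in E$, they are lost.
\item If $p\in Y\setminus E$, the move subtracts $\delta\,e(p)$ with $1\leq\delta\leq K$. We call this a
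      \emph{shift} in direction $e(p)$. If $e(p)=e_j$, the tokens of the unknown $j$ are cleared.
      Of the tokens not cleared, those belonging to the heavy child in the old state are scattered,
      and the others remain live.
\end{itemize}

\begin{lemma}\label{l:geometry}
Let $g$ be a token of the unknown $j$ that is live when depth $u$ begins, and let $z$ be its cell of
depth $u$.
\begin{enumerate}
\item Every unknown has a knot belonging to $z$. Throughout depth $u$, the token $g$ belongs to $z$
      and to a child of $z$. Moves of other cells do not change that child.
\item A shift of $z$ in a direction $e_i$ with $i\neq j$ does not change that child either.
      A shift of $z$ that subtracts $\delta\cdot\one$ decreases its index by $\delta$.
\item If $g$ is cleared by the move of $z$, then $g$ is harmless.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an unknown $i$ \emph{undisturbed} if none of the cells of $g$ of depth less than $u$ has made a
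shift in direction $e_i$. As $g$ is live, $j$ is undisturbed. By induction on $u$, we also show:
\begin{quote}
$(*)$\quad For all undisturbed $i$, the current value of $t_u(g_i)$ differs from its initial value by
one and the same multiple of $L_u$.
\end{quote}
This is trivial for $u=1$. Assume $(*)$ for $u$, and recall that moves of depth $u$ do not change $t_u$.
By (G1), $t_u(g)$ has distance greater than $3\ell_u$ from the ends of $z$.
Since $0\leq t_{u+1}(g)-t_u(g)<\ell_u$ in every table, $g$ belongs to a child of $z$.
Furthermore, $L_1/2\leq t_u(g)\leq N$. For every unknown, the $t_u$-values of its knots of
depth $u$ range from below $L_1/2$ to at least $N$, with gaps of at most $3\ell_u/2$. One of these knots
therefore belongs to $z$.

Let $i$ be undisturbed. By $(*)$ and \eqref{eq:tail},
\[
|t_u(g_i)-t_u(g)|<3/2+2L_u/R^2\leq\ell_u .
\]
Hence the knots of depth $u$ adjacent to $g_i$ belong to $z$, and only the move of $z$ can change
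them. For $i=j$, this completes the proof of (1).
By (G2), a shift does not wrap around at these knots. A shift that subtracts $\delta e$ therefore
decreases $t_{u+1}(g_i)$ by exactly $\delta L_{u+1}$ if $e\in\{e_i,\one\}$, and leaves it unchanged
otherwise. This proves (2). It also proves $(*)$ for $u+1$ if $g$ remains live.

For (3), the direction of the shift is $e_j$. The earlier cells of $g$ are the ancestors of $z$.
By \eqref{eq:rule}, at most $d-2$ unknowns are disturbed, so that some $i\neq j$ is undisturbed.
At the end of depth $u$, the difference $t_{u+1}(g_i)-t_{u+1}(g)$ exceeds its initial value by at
least $L_{u+1}$, and it does not change afterwards. By \eqref{eq:tail},
\[
t'(g_i)-t'(g)\geq t(g_i)-t(g)+L_{u+1}-4L_{u+1}/R^2>3 .
\]
Thus, \eqref{eq:overtake} holds for $g^*=g_i$.
\qed
\end{proof}

\subsection{Counting the remaining tokens}

\begin{lemma}\label{l:scatter}
Given any final state, each step is a scattered token with conditional probability at most
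$2(\Delta+1)/r$. The expected number of lost tokens is at most $s^2\Delta/r^2$.
\end{lemma}

\begin{proof}
Fix a step $g$, and consider the move of a cell $z$ with new state $\bar p$. Given $\bar p$, the index $k$
of the permutation is uniform, and the old state is $p=\pi_k^{-1}(\bar p)$.
If $p\notin Y$, then $g$ is a live token of $z$ with conditional probability at most $m_z(p)<1/r$.
Now assume that $p\in Y\setminus E$ and that $g$ is scattered. By Lemma~\ref{l:geometry}\,(2), the child to
which $g$ belongs in the state $\bar p$ has, modulo $M$, the index
\[
\tau(p)\quad\text{if $e(p)$ is a unit vector},\qquad \tau(p)-p_1+\bar p_1\quad\text{if }e(p)=\one .
\]
This child is determined by $g$ and $\bar p$. By Lemma~\ref{l:torus}\,(2), at most one $k$ qualifies.
Altogether, the move scatters $g$ with conditional probability at most $2/r$.

This probability vanishes unless $g$ belongs to $z$, a condition that is invariant under all moves of
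the same depth. By \eqref{eq:avg}, the bound $2/r$ therefore holds for all moves of one depth taken
together, and it persists until the end. We sum over the $\Delta$ depths and the move of the endpoint.

For the second claim, every orbit satisfies
\[
\sum_{p\in E}m_z(p)\leq s|Y|/r^3\leq\frac{s}{r^2}\sum_{p\in Y}m_z(p).
\]
The move of $z$ thus loses at most $(s/r^2)\,\E[m_z]$ tokens in expectation. For the cells of one depth,
the values $\E[m_z]$ at their visits add up to at most $s$.
\qed
\end{proof}

\begin{lemma}\label{l:live}
At the end, $\sum_z\E[m_z^\beta]\leq1/8$, where $z$ ranges over the cells of depth $\Delta+1$.
\end{lemma}

\begin{proof}
For a cell $z$ of depth $u$, let $\Phi(z)$ be the value of $\E[m_z^\beta]$ when depth $u$ begins, or at
the end if $u=\Delta+1$. Since $m_z\leq s\leq r$, we have $m_z^\beta\leq2m_z$. By \eqref{eq:initial},
the values $\Phi(z)$ for the cells of depth $1$ add up to at most $b^{d-1}/8$.

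Let $z$ have depth $u\leq\Delta$. By Lemma~\ref{l:geometry}\,(1), $m_z$ is the sum of the $m_{z'}$ over
the children $z'$ of $z$. Also, moves of other cells of depth $u$ change neither the number of live
tokens in $z$ nor that in any child. By the averaging principle, these moves increase none of the
$\beta$th moments concerned. We claim that $\sum_{z'}\Phi(z')\leq\kappa(z)\,\Phi(z)$, where the factor
$\kappa(z)$ is given by the first applicable case below.
\begin{itemize}
\item If $z$ makes a move, then $\kappa(z)=1/b$. For the tokens of the heavy child do not remain live,
      so that the new $m_z$ is at most an average \eqref{eq:avg} of the old $m_z^-$.
      Now use $\sum_{z'}m_{z'}^\beta\leq m_z^\beta$ and \eqref{eq:rule}.
\item If $d-1$ ancestors of $z$ have made a move, then $\kappa(z)=1$, again because
      $\sum_{z'}m_{z'}^\beta\leq m_z^\beta$.
\item Otherwise, $\kappa(z)=1-1/(2b\Lambda)$. For every child but the heavy one has $m_{z'}\leq m_z/2$.
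      As $2^{-1/\Lambda}\leq1-1/(2\Lambda)$, this gives
      \[
      \sum_{z'}m_{z'}^\beta\leq(m_z-m_z^-)\,m_z^{\beta-1}+m_z^-\,(m_z/2)^{\beta-1}
      \leq m_z^\beta-\frac{(m_z^-)^\beta}{2\Lambda}.
      \]
      The claim follows since the second condition in \eqref{eq:rule} fails.
\end{itemize}
Let $\kappa^*(z)$ be the product of the factors of the ancestors of $z$. By the claim, the sum of
$\Phi(z)/\kappa^*(z)$ over the cells of depth $u$ does not increase with $u$.
Consider a cell $z$ of depth $\Delta+1$. If $d-1$ of its ancestors have made a move, then
$\kappa^*(z)\leq b^{-(d-1)}$. Otherwise, the third case applies to at least $\Delta-d$ ancestors, and
\[
\kappa^*(z)\leq\exp\Bigl(-\frac{\Delta-d}{2b\Lambda}\Bigr)\leq\exp(-\Lambda/4)\leq b^{-(d-1)} .
\]
The lemma follows.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{p:main}]
The targets are determined by the final state, and there are at most $s$ of them.
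By Lemma~\ref{l:scatter} and \eqref{eq:large}, the expected number of scattered tokens among the
targets is at most $1/100$, and so is the expected number of lost tokens.

It remains to count the targets that are still live tokens. Fix the final state, and consider the cells $z$ of
depth $\Delta+1$. The targets in cells with $m_z<1/r$ contribute at most $s/r$ to the conditional expectation.
Every other cell contributes at most $m_z\leq2m_z^\beta$. By Lemma~\ref{l:live}, the expected number
of live targets is at most $1/100+1/4$.

With probability at least $1-1/10-3/100-1/4>1/2$, the start is therefore good, and every token that is
a target has been cleared and is harmless. Then $h'\geq2L_1$, and by Lemma~\ref{l:token} the runs do not conflict.
Finally, \eqref{eq:tail} gives $\sol(F)_1>h-L_1$ and $\sol(G)_1\leq h'$. The difference $h-L_1-h'$ is
non-negative in the near setting, and equals $N-4L_1\geq2N/3$ in the far setting.
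\qed
\end{proof}

\section{The cost of monotonicity}\label{sec:lower}

\begin{theorem}\label{t:lower}
Let $d,b\geq2$ be integers and $\log N\geq C\,d^4\,b\log^3b$, with $C$ as in Proposition~\ref{p:main}.
Let $\So$ be a monotone solver for systems with $d$ unknowns over $\{0,\ldots,N\}$.
\begin{enumerate}
\item If $\So$ is exact, it makes more than $b^d$ evaluations on some system.
\item If $\So$ is accurate, it makes more than $b^{d-1}/(16d)$ evaluations on some system.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume otherwise. We apply Proposition~\ref{p:main} with $\So$ in both roles, using the near setting for
(1) and the far setting for (2). This provides $F$ and $G$ on which the runs do not conflict.
By Lemma~\ref{l:conflict}, $\So(F)\leq\So(G)$. The distance between the solutions, however, forces
$\So(F)_1>\So(G)_1$.
\qed
\end{proof}

\noindent
For fixed $d$, we may choose $b$ of order $\log N/(\log\log N)^3$. Together with
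Theorem~\ref{t:upper}, we obtain:

\begin{corollary}\label{c:tight}
For fixed $d\geq2$, the optimal worst-case number of evaluations of an exact monotone solver lies between
$\Omega((\log N)^d/(\log\log N)^{3d})$ and $O((\log N)^d)$.
\qed
\end{corollary}

\noindent
Theorem~\ref{t:lower} extends to randomized solvers that are monotone for every fixed seed, and that meet
the precision requirement with probability at least $3/4$ on each system.
Since $\mu$ and $\nu$ do not depend on the solver, we can fix a seed for which the error probabilities under
$\mu$ and $\nu$ add up to at most $1/2$. Then the same proof applies.

\section{Extension: Monotonicity in the precondition}\label{sec:pre}

So far, the solver had to respect every improvement of the right-hand sides.
In example \eqref{eq:example}, though, the loop body is fixed, and only the precondition varies.
Accordingly, we now consider systems
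\[
x=c\vee F(x)
\]
where the solver is told the \emph{precondition} $c$, a valuation, and may evaluate $F$.
The solver is \emph{monotone in the precondition} if $c\leq c'$ implies $\So(F,c)\leq\So(F,c')$ for every $F$.
No relation is required between the results for different $F$.
Accuracy refers to the system $x\mapsto c\vee F(x)$.

\begin{theorem}\label{t:pre}
Let $d\geq2$ and $\log N\geq2Cd^4$. Every accurate solver for systems with $7d$ unknowns over
$\{0,\ldots,N\}$ that is monotone in the precondition makes more than $2^{d-5}/d$ evaluations on some input.
\end{theorem}

\begin{proof}
Assume that $q=2^{d-5}/d$ evaluations suffice. We use the far setting of Proposition~\ref{p:main} with $b=2$,
and hide both of its systems within a single one.

The last $6d$ unknowns serve as \emph{flags}, and their right-hand sides are $0$.
The other right-hand sides depend on the first $d$ unknowns $x$ and on the set $S$ of flags with non-zero
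value. Call $S$ \emph{small} if $|S|\leq3d$, and \emph{large} otherwise.
Let $P\subseteq P'$ be a uniformly random pair of sets of flags with $|P|=2d$ and $|P'|=4d$.
Let $c\leq c'$ be the preconditions which are $1$ on $P$ and on $P'$, respectively, and $0$ elsewhere.
For systems $F,G$ with $d$ unknowns, the first two rows of the following table define the first $d$
components of monotonic mappings $H_1$ and $H_2$:
\[
\begin{array}{c|c|c|c|c}
 &\multicolumn{2}{c|}{S\text{ small}}&\multicolumn{2}{c}{S\text{ large}}\\
 &\;P\not\subseteq S\;&\;P\subseteq S\;&\;S\subseteq P'\;&\;S\not\subseteq P'\;\\
\hline
H_1\;&0&F(x)&N\cdot\one&N\cdot\one\\
H_2\;&0&0&G(x)&N\cdot\one\\
H\;&0&\underline F(x)&\overline G(x)&N\cdot\one
\end{array}
\]
Let $F\sim\mu$ and $G\sim\nu$ be independent of $(P,P')$. The systems $c\vee H_1$ and $c'\vee H_2$ have
unique solutions, whose first $d$ components are $\sol(F)$ and $\sol(G)$.

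The run on $(H_1,c)$ depends only on $F$ and $P$. It \emph{strays} if it evaluates at a large
$S\subseteq P'$. A large set has at least $d$ elements outside $P$, and $P'\setminus P$ is a random half of
the complement of $P$. The run thus strays with probability at most $q\,2^{-d}$.
Dually, the run on $(H_2,c')$ depends only on $G$ and $P'$, and \emph{strays} if it evaluates at a small
$S\supseteq P$. A small set misses at least $d$ elements of $P'$, and $P$ is a random half of $P'$.
The same bound follows. We fix $P$ and $P'$ so that the two probabilities add up to at most
$2q\,2^{-d}<1/2$.

The two runs can now be viewed as solvers for $F$ and for $G$ with at most $q$ evaluations each.
By Proposition~\ref{p:main}, there are $F$ and $G$ with $\sol(F)_1>\sol(G)_1+2N/3$ for which these runs
neither conflict nor stray. By Lemma~\ref{l:conflict}, $\underline F\leq\overline G$.
When $S$ grows, its column in the table can only move to the right. The third row therefore defines a monotonic
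mapping $H$. As no run strays, $H$ agrees with $H_1$ wherever the first run evaluates, and with $H_2$
wherever the second does. By accuracy,
\[
\So(H,c)_1=\So(H_1,c)_1>\So(H_2,c')_1=\So(H,c')_1
\]
although $c\leq c'$, which is a contradiction.
\qed
\end{proof}

\noindent
Other numbers of unknowns are covered by adding unknowns with right-hand side $0$.
An accurate solver whose number of evaluations is quasipolynomial in the number of unknowns and in $\log N$
must therefore, on some system, answer a stronger precondition with a weaker bound.

\section{Related Work}\label{sec:related}

That widening operators fail to be monotone is well known, see, e.g., Cousot \cite{Cou15}.
Kincaid and Zhu \cite{KZ26} develop a framework for analyses that behave predictably under changes
of the program. Such analyses work on formulas for the transitions, and are thus outside our model.
The same holds for the algorithms of Gawlitza and Seidl \cite{GS07,GS11}, which are monotone because they
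compute least solutions for particular operators.
Our question arises from the work of Monniaux and Seidl \cite{MS26}, who both stress monotonicity and
admit arbitrary monotonic operators.

Finding an arbitrary solution by evaluations is known as the \emph{Tarski} problem.
Nested bisection is due to Dang et al.\ \cite{DQY11}. Theorem~\ref{t:upper} only adds the observation
that it can be made monotone. Etessami et al.\ \cite{EPRY20} showed that least solutions are hard to find
even for $d=1$. They proved the bound $\Omega(\log^2N)$ for finding any solution when $d=2$, and conjectured
that the exponent is $d$ in general. This was refuted by Fearnley et al.\ \cite{FPS22}, who need only
$O(\log^2N)$ evaluations for $d=3$. The same bound holds for $d=4$ \cite{CLY26}.
Chen et al.\ \cite{CGLRY26} showed that the optimal exponent is $\Theta(\log d)$.
Subsequent work gives a quasipolynomial algorithm \cite{QP26} and conditional lower bounds for systems
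given as circuits \cite{BFHS26}.
By Corollary~\ref{c:tight}, the exponent conjectured in \cite{EPRY20} is the right one for monotone solvers.
In particular, for $d\geq3$ and large $N$, no deterministic algorithm with one of these improved exponents
is monotone. Monotone dependence of a selected fixpoint on parameters is also a classical concern for
supermodular games \cite{MR90}, where it is obtained from least and greatest equilibria.

Systems built around a hidden monotone path go back to \cite{EPRY20}.
Lemma~\ref{l:conflict} is close in spirit to the lower bounds of Bhattacharyya et al.\ \cite{BGJJRW12} for
local monotonicity reconstruction \cite{SS10}, where two separate runs are also forced to share a lookup.
Placing two endpoints at an unknown scale is a familiar device from lower bounds for ordered search.
The deformation of schedules in Sections~\ref{sec:torus} and~\ref{sec:avoid} appears to be new.

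\section{Conclusion}\label{sec:conclusion}

A deterministic solver that only evaluates right-hand sides cannot be fast, accurate and monotone on all
systems. For exact solvers and a fixed number $d\geq2$ of unknowns, monotonicity raises the optimal exponent
of $\log N$ from $\Theta(\log d)$ to $d$. When values have sufficiently many bits, of order $d^4$, the cost
is exponential in $d$, even if only the precondition varies and the result may be crude.

These bounds are asymptotic, and the constants are far too large for conclusions about $64$-bit
values. Some growth of $\log N$ with $d$ is unavoidable, since value iteration needs at most $dN+1$
evaluations, but we do not know whether linear growth suffices. We also leave open whether the bounds
persist for right-hand sides of bounded arity, for solvers that may inspect the expressions, or for randomized
solvers that are monotone only in distribution.

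\end{document}
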